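# A SHORT EXISTENCE PROOF FOR GENERALIZED VECTOR VARIATIONAL INEQUALITIES WITH DISCONTINUOUS OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a convex set $K$, a multifunction $T$ on $K$, and a mapping $f$ into a space ordered by a cone $C$, one looks for $\hat x\in K$ and $\hat y\in T(\hat x)$ with
$$f(\hat x,\hat y,z)\notin-\operatorname{int}C,\quad\forall z\in K.$$
Kien, Wong and Yao solved this problem in dual Banach spaces under convexity, compactness, closedness and coercivity assumptions that allow $T$ to be discontinuous and $K$ to be unbounded. Their proof quotes the Fan–KKM theorem and Sion's minimax theorem. We obtain their full theorem by applying one lemma twice, and we derive that lemma from Brouwer's theorem in a few lines. Their lower semicontinuity assumption on $f$ is not needed.

## 1. Introduction

All vector spaces are real. Fix a locally convex space $Z$ and a closed convex cone $C\neq Z$ with nonempty interior. For $w\in Z$, the notation $w<0$ means $w\in-\operatorname{int}C$, and $w\not<0$ is its negation.

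Let $K$ and $D$ be nonempty convex subsets of topological vector spaces $X$ and $Y$. To a multifunction $T:K\to2^D$ and a mapping $f:K\times D\times K\to Z$ one attaches two problems.

**(V)** Find $\hat x\in K$ and $\hat y\in T(\hat x)$ with $f(\hat x,\hat y,z)\not<0$ for every $z\in K$.

**(W)** Find $\hat x\in K$ such that every $z\in K$ admits some $y\in T(\hat x)$ with $f(\hat x,y,z)\not<0$.

Their solutions are the *strong* and the *weak* solutions of the generalized vector variational inequality. When $Z=\mathbb R$ and $C=\mathbb R_+$, the choice $f(x,y,z)=\langle y,z-x\rangle$ gives the generalized variational inequality, and an $f$ independent of $y$ gives the equilibrium problem of Blum and Oettli (1994).

Scalar problems with discontinuous operators were treated by Cubiotti (1992) and Yao and Guo (1994), among others. The main existence theorem for (V) in Kien, Wong and Yao (2008) is their Theorem 3.1; we follow the numbering of their manuscript. Problems with a moving constraint set were later studied by Kien, Huy and Wong (2009) and Cubiotti and Yao (2011).

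The only proof of that theorem known to us is the original one. It finds a weak solution by the KKM theorem of Fan (1961) and makes it strong by the minimax theorem of Sion (1958). One could quote Fan (1984) and Kneser (1952) instead, but there would still be two existence principles, each needing its own proof.

Our purpose is to give a proof with only one. Lemma 2.4, applied to a bounded part of $K$, produces $\hat x$. The same lemma, applied to the product of $T(\hat x)$ and a simplex, produces $\hat y$. The proof ends with the fact that a local minimum of a convex function is global. Apart from basic functional analysis we quote only Brouwer's theorem, which is itself a special case of the result (Example 3.2).

The devices used are classical, and our contribution is the economy of their combination. Lemma 2.4 is a form of the inequality of Fan (1961, 1972). Its proof by distance functions follows Dugundji and Granas (1978); compare Browder (1968). The function in the second application is that of Nikaidô and Isoda (1955), a standard way to obtain saddle points from Fan's inequality. The passage to weights in a simplex is familiar from Fan (1953). Scalarization, restriction to a ball, and the plan of going from weak to strong solutions are taken from Kien, Wong and Yao.

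Section 2 contains the lemma. Section 3 proves the theorem and a variant for topological vector spaces. Section 4, which the main proof does not use, applies the argument to star-pseudomonotone operators on closed sets.

## 2. Preliminaries

Let $C_+^*$ be the set of nonzero continuous linear functionals on $Z$ that are nonnegative on $C$. Put $\Delta_n=\{\lambda\in\mathbb R^n_+:\sum_i\lambda_i=1\}$.

**Definition 2.1.** Let $A$ be a convex subset of a topological vector space. A mapping $h:A\to Z$ is

(a) *$C$-convex* if $th(a)+(1-t)h(b)-h(ta+(1-t)b)\in C$ for all $a,b\in A$ and $t\in[0,1]$, and *$C$-concave* if $-h$ is $C$-convex;

(b) *$C$-upper semicontinuous* ($C$-u.s.c.) if $h^{-1}(w-\operatorname{int}C)$ is open in $A$ for all $w\in Z$, and *$C$-lower semicontinuous* if $-h$ is $C$-u.s.c.

The following facts about scalarization are standard.

**Proposition 2.2.** *Let $u^*\in C_+^*$, $h:A\to Z$ and $\phi=\langle u^*,h(\cdot)\rangle$.*

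*(a) If $w<0$, then $\langle u^*,w\rangle<0$.*

*(b) If $h$ is $C$-convex (resp., $C$-concave), then $\phi$ is convex (resp., concave).*

*(c) If $A$ lies in a locally convex space and $h$ is $C$-concave and $C$-u.s.c., then $\phi$ is weakly u.s.c.*

*Proof.* (a) A nonzero linear functional is an open map, so $u^*(\operatorname{int}C)$ is an open subset of $\mathbb R$ contained in $[0,\infty)$.

(b) Apply $u^*$ to the defining relation.

(c) Let $\phi(a)<c$. By (a), some $e\in\operatorname{int}C$ has $\langle u^*,e\rangle=c-\phi(a)$, and then $\phi<c$ on the neighborhood $h^{-1}(h(a)+e-\operatorname{int}C)$ of $a$. Thus the convex set $\{\phi\ge c\}$ is closed in $A$. It is weakly closed in $A$ because the closure of a convex set equals its weak closure. $\square$

**Theorem 2.3** (Brouwer, 1912). *Every continuous mapping of $\Delta_n$ into itself has a fixed point.*

**Lemma 2.4** (Ky Fan). *Let $Q$ be a nonempty convex subset of a topological vector space. Let $g:Q\times Q\to\mathbb R$ be convex in its second variable and zero on the diagonal. For each $r\in Q$, let $G(r)$ be a compact, relatively closed subset of $Q$ with*
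$$G(r)\supseteq\{q\in Q:g(q,r)\ge0\}.\tag{1}$$
*Then the sets $G(r)$ have a common point.*

*Proof.* Otherwise, by compactness, some $G(r_1),\dots,G(r_n)$ have no common point. For $\lambda\in\Delta_n$ put $q_\lambda=\sum_i\lambda_ir_i$. Let $d_i(\lambda)$ be the distance from $\lambda$ to the set $\{\mu\in\Delta_n:q_\mu\in G(r_i)\}$, which is closed and contains the $i$th vertex. The $d_i$ are continuous and have no common zero, so Theorem 2.3 gives $\lambda\in\Delta_n$ with
$$\lambda_i=\frac{d_i(\lambda)}{d_1(\lambda)+\dots+d_n(\lambda)},\quad i=1,\dots,n.$$
If $\lambda_i>0$, then $q_\lambda\notin G(r_i)$, and so $g(q_\lambda,r_i)<0$. Hence
$$0=g(q_\lambda,q_\lambda)\le\sum_i\lambda_i\,g(q_\lambda,r_i)<0,$$
a contradiction. $\square$

In Section 3 we always take equality in (1). The lemma then gives $q\in Q$ with $g(q,r)\ge0$ for all $r\in Q$.

## 3. Existence of solutions for discontinuous operators

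Fix $u^*\in C_+^*$ and write
$$p(x,y,z)=\langle u^*,f(x,y,z)\rangle.$$
We use the following conditions.

(i) Each $T(x)$, $x\in K$, is nonempty, convex and weakly compact.

(ii) Each set $F(z)=\{x\in K:\sup_{y\in T(x)}p(x,y,z)\ge0\}$, $z\in K$, is closed in $X$.

(iii) $f(x,y,x)=0$ whenever $x\in K$ and $y\in T(x)$.

(iv) $f(x,y,\cdot)$ is $C$-convex on $K$ whenever $x\in K$ and $y\in T(x)$.

(v) $f(x,\cdot,z)$ is $C$-concave and $C$-u.s.c. on $D$ whenever $x,z\in K$.

These are the conditions of Kien, Wong and Yao, except that their (iv) also requires $C$-lower semicontinuity.

**Theorem 3.1.** *Let $X$ be a dual Banach space and let $Y$ be locally convex. Suppose that (i)–(v) hold, that every $F(z)$ is weak\* closed in $X$, and that*

*(vi) for some bounded set $K_0\subseteq K$, every $x\in K\setminus K_0$ admits $z\in K_0$ such that $f(x,y,z)<0$ for all $y\in T(x)$.*

*Then there are $\hat x\in K_0$ and $\hat y\in T(\hat x)$ with $p(\hat x,\hat y,z)\ge0$ for all $z\in K$. In particular,*
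$$\max_{y\in T(\hat x)}\langle u^*,f(\hat x,y,z)\rangle\ge0\quad\text{and}\quad f(\hat x,\hat y,z)\not<0,\qquad\forall z\in K.$$

*Proof.* By Proposition 2.2, $p(x,y,\cdot)$ is convex for $y\in T(x)$, and $p(x,\cdot,z)$ is concave and weakly u.s.c. Take a closed ball $B$ that meets $K$ and contains $K_0$ in its interior, and put $\Omega=K\cap B$.

*Step 1: choice of $\hat x$.* The maximum
$$g(x,z)=\max_{y\in T(x)}p(x,y,z)$$
exists by (i). It is convex in $z$, and it is zero on the diagonal by (iii). The sets $\{x\in\Omega:g(x,z)\ge0\}=F(z)\cap B$ are weak\* closed, and weak\* compact by the Banach–Alaoglu theorem. Lemma 2.4 gives $\hat x\in\Omega$ with
$$g(\hat x,z)\ge0,\quad\forall z\in\Omega.\tag{2}$$

*Step 2: choice of $\hat y$.* Fix $z_1,\dots,z_n\in\Omega$. With the weak topology on $Y$, the set $Q=T(\hat x)\times\Delta_n$ is compact and convex. Put $L(y,\lambda)=\sum_i\lambda_i\,p(\hat x,y,z_i)$. On $Q\times Q$ the function
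$$\big((y,\lambda),(v,\mu)\big)\mapsto L(y,\mu)-L(v,\lambda)$$
is zero on the diagonal. Its first term is u.s.c. in $y$ and linear in $\mu$, while $L(v,\lambda)$ is concave in $v$ and linear in $\lambda$. So the function is u.s.c. in $(y,\lambda)$ and convex in $(v,\mu)$. Lemma 2.4 gives $(y,\lambda)\in Q$ with
$$L(y,\mu)\ge L(v,\lambda),\quad\forall(v,\mu)\in Q.$$
Let $\bar z=\sum_i\lambda_iz_i\in\Omega$, and use (2) to choose $v\in T(\hat x)$ with $p(\hat x,v,\bar z)\ge0$. Taking for $\mu$ the vertices of $\Delta_n$, and using the convexity of $p(\hat x,v,\cdot)$, we get
$$p(\hat x,y,z_i)\ge L(v,\lambda)\ge p(\hat x,v,\bar z)\ge0,\quad i=1,\dots,n.$$
Thus the closed subsets $\{y\in T(\hat x):p(\hat x,y,z)\ge0\}$, $z\in\Omega$, of the compact set $T(\hat x)$ have the finite intersection property. They have a common point $\hat y$, that is,
$$p(\hat x,\hat y,z)\ge0=p(\hat x,\hat y,\hat x),\quad\forall z\in\Omega.\tag{3}$$

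*Step 3: conclusion.* Since $K_0\subseteq\Omega$, it follows from (3), (vi) and Proposition 2.2(a) that $\hat x\in K_0\subseteq\operatorname{int}B$. Hence (3) says that $\hat x$ is a local minimizer, for the norm topology, of the convex function $p(\hat x,\hat y,\cdot)$ on $K$. It is therefore a global minimizer, so $p(\hat x,\hat y,z)\ge0$ for all $z\in K$. Proposition 2.2(a) now gives $f(\hat x,\hat y,z)\not<0$. $\square$

Closedness of $F(z)$ refers to $X$, as it does in the original proof. Closedness relative to $K$ would not suffice, as one sees from $K=K_0=(0,1)$, $C=\mathbb R_+$ and $f(x,y,z)=z-x$.

The next example, a standard deduction, shows that every proof of Theorem 3.1 must use or reprove Brouwer's theorem. For related equivalences see Gourdel et al. (2026).

**Example 3.2.** Let $K=D=K_0\subset\mathbb R^m$ be compact and convex, and let $T:K\to2^K$ have closed graph and nonempty convex values. Take $Z=\mathbb R$, $C=\mathbb R_+$, $u^*=1$ and
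$$f(x,y,z)=\langle x-y,z-x\rangle.$$
Each $F(z)$ is the projection of a compact subset of the graph, so Theorem 3.1 applies. The choice $z=\hat y$ gives $-\|\hat x-\hat y\|^2\ge0$, whence $\hat x\in T(\hat x)$. This is Kakutani's theorem, and for single-valued $T$ it is Brouwer's.

The norm on $X$ can be dispensed with under a coercivity condition of the type used by Fan (1984).

**Theorem 3.3.** *Let $X$ be a topological vector space and let $Y$ be locally convex. Suppose that (i)–(v) hold and that*

*(vi)′ for some compact $M\subseteq X$ and some nonempty compact convex $B\subseteq X$, every $x\in K\setminus M$ admits $z\in K\cap B$ such that $f(x,y,z)<0$ for all $y\in T(x)$.*

*Then (V) has a solution with $\hat x\in M$.*

*Proof.* Let $A\subseteq K$ be finite and nonempty. The convex hull $B'$ of $A\cup B$ is compact. Step 1, applied to $K\cap B'$, gives a point lying in $F(z)$ for every $z\in K\cap B'$. By (vi)′ this point lies in $M$. So the closed subsets $M\cap F(z)$, $z\in K$, of $M$ have the finite intersection property, and hence a common point $\hat x$. Now apply Step 2 with $\Omega=K$, and then Proposition 2.2(a). $\square$

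Taking for $B$ a point, or the convex hull of a finite-dimensional compact set, one recovers the coercivity conditions in Theorems 3.3 and 3.4 of Kien, Wong and Yao.

## 4. Existence of solutions for star-pseudomonotone operators

We keep $u^*$ and $p$ but no longer assume (ii). Only Step 1 has to change. The next definition, and the Minty-type argument in the proof below, come from Kien, Wong and Yao.

**Definition 4.1.** (a) $T$ is *star-pseudomonotone* if, for $x,z\in K$, the inequality $p(x,y,z)\ge0$ holds for all $y\in T(z)$ whenever it holds for some $y\in T(x)$.

(b) $T$ is *upper sign-continuous* if, for $x,z\in K$, one has $x\in F(z)$ whenever $p(x,y,z)\ge0$ for all $t\in(0,1)$ and all $y\in T((1-t)x+tz)$.

**Theorem 4.2.** *Let $X$ be a reflexive Banach space, let $K$ be closed, and let $Y$ be locally convex. Suppose that (i), (v) and (vi) hold and that $T$ is star-pseudomonotone and upper sign-continuous. Suppose also that, for all $x,z\in K$ and $y\in D$, we have $f(x,y,x)=0$, the mapping $f(x,y,\cdot)$ is $C$-convex, and $f(\cdot,y,z)$ is $C$-concave and $C$-u.s.c. Then the conclusion of Theorem 3.1 holds.*

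*Proof.* Define $\Omega$ and $g$ as in the proof of Theorem 3.1. Now $\Omega$ is weakly compact. For $z\in\Omega$, the set
$$G(z)=\{x\in\Omega:p(x,y,z)\ge0\ \text{ for all }y\in T(z)\}$$
is weakly closed by Proposition 2.2(c), and it satisfies (1) by star-pseudomonotonicity. Lemma 2.4 gives a common point $\hat x$ of these sets. For $z\in\Omega$, $t\in(0,1)$, $z_t=(1-t)\hat x+tz$ and $y\in T(z_t)$, we have
$$0\le p(\hat x,y,z_t)\le t\,p(\hat x,y,z).$$
Upper sign-continuity yields (2), and Steps 2 and 3 apply unchanged. $\square$

Theorem 4.2 differs from Theorem 4.5 of Kien, Wong and Yao. It does not need their strong convexity. It does assume that $K$ is closed and that $f(x,y,\cdot)$ is $C$-convex for all $y\in D$, rather than only for $y\in T(x)$. Their proof also uses closedness, and convexity at points $y$ that need not lie in $T(x)$. Closedness cannot be omitted from either statement.

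**Example 4.3.** In $\ell^2$, let $K_0=\{0\}\cup\{e_n/n:n\ge1\}$, a compact set, and let $K$ be its convex hull. The point $a=\sum_{n\ge1}2^{-n}e_n/n$ has infinite support, so $a\notin K$. Take $Z=\mathbb R$, $C=\mathbb R_+$, $u^*=1$, $T(x)=D=\{0\}$ and $f(x,y,z)=\langle x-a,z-x\rangle$. For every $x\in K$,
$$\sum_{n\ge1}2^{-n}f(x,0,e_n/n)=-\|x-a\|^2<0,$$
so $f(x,0,z)<0$ for some $z\in K_0$. Thus (vi) holds and (V) has no solution. Apart from closedness of $K$, the remaining hypotheses hold because $f$ is continuous, concave in $x$, affine in $z$, independent of $y$, and zero at $z=x$.

## References

[1] Blum, E. and Oettli, W. (1994), From optimization and variational inequalities to equilibrium problems, *The Mathematics Student* 63, 123–145.

[2] Brouwer, L.E.J. (1912), Über Abbildung von Mannigfaltigkeiten, *Mathematische Annalen* 71, 97–115.

[3] Browder, F.E. (1968), The fixed point theory of multi-valued mappings in topological vector spaces, *Mathematische Annalen* 177, 283–301.

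[4] Cubiotti, P. (1992), Finite-dimensional quasi-variational inequalities associated with discontinuous functions, *Journal of Optimization Theory and Applications* 72, 577–582.

[5] Cubiotti, P. and Yao, J.C. (2011), Discontinuous generalized quasi-variational inequalities with application to fixed points, *Taiwanese Journal of Mathematics* 15, 2059–2080.

[6] Dugundji, J. and Granas, A. (1978), KKM maps and variational inequalities, *Annali della Scuola Normale Superiore di Pisa* (4) 5, 679–682.

[7] Fan, K. (1953), Minimax theorems, *Proceedings of the National Academy of Sciences USA* 39, 42–47.

[8] Fan, K. (1961), A generalization of Tychonoff's fixed point theorem, *Mathematische Annalen* 142, 305–310.

[9] Fan, K. (1972), A minimax inequality and applications, in *Inequalities III*, Academic Press, 103–113.

[10] Fan, K. (1984), Some properties of convex sets related to fixed point theorems, *Mathematische Annalen* 266, 519–537.

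[11] Gourdel, P., Le Van, C., Pham, N.-S. and Tran Viet, C. (2026), Hartman–Stampacchia theorems, Gale–Nikaidô–Debreu lemma, and Brouwer and Kakutani fixed-point theorems, arXiv:2604.05603.

[12] Kien, B.T., Huy, N.Q. and Wong, N.C. (2009), On the solution existence of generalized vector quasi-equilibrium problems with discontinuous multifunctions, *Taiwanese Journal of Mathematics* 13, 757–775.

[13] Kien, B.T., Wong, N.C. and Yao, J.C. (2008), Generalized vector variational inequalities with star-pseudomonotone and discontinuous operators, *Nonlinear Analysis* 68, doi:10.1016/j.na.2007.02.032.

[14] Kneser, H. (1952), Sur un théorème fondamental de la théorie des jeux, *Comptes Rendus de l'Académie des Sciences, Paris* 234, 2418–2420.

[15] Nikaidô, H. and Isoda, K. (1955), Note on non-cooperative convex games, *Pacific Journal of Mathematics* 5, 807–815.

[16] Sion, M. (1958), On general minimax theorems, *Pacific Journal of Mathematics* 8, 171–176.

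[17] Yao, J.C. and Guo, J.S. (1994), Variational and generalized variational inequalities with discontinuous mappings, *Journal of Mathematical Analysis and Applications* 182.
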